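# Non-stationary limit points of the recursive $k$-medians algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursive $k$-medians algorithm of Cardot, Cénac and Monnez moves the center of a cluster of size $n_r$ by a step of order $n_r^{-\alpha}$. It is known to approach the stationary points of the loss when the steps of the different clusters remain comparable. It is shown that this hypothesis cannot be removed. For each $1/2<\alpha<1$, a compactly supported density on $\mathbb R^7$, of any prescribed finite smoothness, is constructed for which the algorithm with $k=4$ has a non-stationary limit point. The density depends on the step parameters. Failure has probability close to one for a suitable initial law, and positive probability when the initial centers are drawn from the data distribution. It also affects the averaged estimator, and the ratio of the steps may grow arbitrarily slowly. Under the remaining hypotheses, only $o(n^\alpha)$ of the first $n$ iterates can have a gradient above a fixed level, and the example shows that this bound is optimal.

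## 1 Introduction

Sequential clustering algorithms read one observation at a time and move the nearest center towards it. Since MacQueen (1967), it has been customary to let the step depend on the number of observations that this center has already received. Cardot, Cénac and Monnez (2011), hereafter CCM, apply this principle to the $k$-medians loss. They recommend steps of order $n_r^{-3/4}$, followed by averaging. Their method is the online algorithm of the R package `Kmedians` (Godichon-Baggioni and Surendran, 2022).

Using a theorem of Monnez (2006), CCM prove that the iterates approach the set of stationary points. One of their hypotheses, (H2d), requires a bounded ratio between the largest and the smallest step. For steps based on counts, it says that every cluster keeps a positive share of the observations. This is a property of the trajectory, which the user does not control.

Similar conditions are usual in asynchronous stochastic approximation (Borkar, 1998). The closest discussion we know is that of Dasgupta, Mahajan and So (2022) for online $k$-means. They explain informally how an adversary who chooses the steps could let the iterates cross a region of large gradient without lowering the loss. They then prove convergence for modified steps. We know of no earlier example in which the cluster counts themselves produce this behavior. The classical spiral examples (Absil, Mahony and Andrews, 2005; Besançon and Le, 2026) concern a different failure, in which the iterates do not converge but all their limit points are stationary.

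We construct such an example for the unmodified algorithm of CCM, with independent and identically distributed data, $k=4$, $d=7$ and any $1/2<\alpha<1$. It also gives the optimal general bound on the number of iterates with a large gradient.

Section 2 recalls the algorithm. Section 3 states the results and Section 4 describes the example. The Appendix contains the proof.

## 2 The stochastic gradient $k$-medians algorithm

### 2.1 Context and definitions

Let $Z,Z_1,Z_2,\dots$ be independent with density $f$ on $\mathbb R^d$, and independent of the initial centers $X_1$. We write $|\cdot|$ for the Euclidean norm and, like CCM, $\|z\|=|z|/\sqrt d$. The loss of a configuration $u=(u^1,\dots,u^k)$ is
$$g(u)=\mathbb E\min_r\|Z-u^r\|.$$
Let $I_r(\cdot;u)$ be the indicator of the Voronoi cell of $u^r$, and $p_r(u)$ the probability of this cell. For distinct centers, set $\nabla_rg(u)=\mathbb E[I_r(Z;u)(u^r-Z)/\|u^r-Z\|]$. The algorithm is
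$$X_{n+1}^r=X_n^r-a_n^rI_r(Z_n;X_n)\frac{X_n^r-Z_n}{\|X_n^r-Z_n\|},\qquad a_n^r=\frac{c_\gamma}{(1+c_\alpha n_r)^\alpha},\tag{1}$$
where $n_r=n_r(n)=1+\sum_{\ell<n}I_r(Z_\ell;X_\ell)$. The averaged center $\bar X_n^r$ is the mean of $X_1^r$ and of the positions reached so far at the updates of center $r$.

### 2.2 The known convergence theorem

The hypotheses of CCM are the following.

- **(H1)** $Z$ has a density, $\|Z\|\le K$, and $\mathbb E\|Z-x\|^{-1}<C$ whenever $\|x\|\le K+1$.
- **(H2)** Almost surely: a) $a_n^r>0$; b) $\sup_{n,r}a_n^r<\min(1/2,1/(8C))$; c) $\sum_n\max_ra_n^r=\infty$; d) $\sup_n\max_ra_n^r/\min_ra_n^r<\infty$.
- **(H3')** $\sum_{n,r}\mathbb E[(a_n^r)^2I_r(Z_n;X_n)]<\infty$.

Let $X_1$ be absolutely continuous with $\|X_1^r\|\le K$. Theorem 1 of CCM gives two conclusions. Without (H2d), $g(X_n)$ and $\sum_{n,r}a_n^r\|\nabla_rg(X_n)\|^2$ converge almost surely. With (H2d), $\nabla g(X_n)$ and the distance from $X_n$ to the stationary set also tend to zero.

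For the steps (1) with $1/2<\alpha\le1$, hypotheses (H2a,c) and (H3') always hold.

## 3 Failure of convergence to the stationary points

### 3.1 A non-convergence theorem

Set $D_n(\delta)=\#\{\ell\le n:\|\nabla g(X_\ell)\|\ge\delta\}$. Since $a_n^r\ge c_\gamma(1+c_\alpha n)^{-\alpha}$, the first conclusion of CCM and Kronecker's lemma give, without (H2d),
$$D_n(\delta)=o(n^\alpha)\quad\text{almost surely, for every }\delta>0.\tag{2}$$
With (H2d), $D_n(\delta)$ is bounded. Without it, (2) cannot be improved.

**Theorem 1.** *Let $k=4$, $d=7$, $1/2<\alpha<1$, $0<c_\gamma\le1/2$ and $c_\alpha>0$. Fix an integer $m\ge0$, a number $\varepsilon>0$ and a positive sequence $\omega_n\to0$. There exist a compactly supported density $f$ of class $C^m$, a closed ball $\mathcal B\subset\{f>0\}^4$ and $\delta_0>0$ with the following properties. Hypotheses (H1), (H2a,b,c) and (H3') hold. If $X_1$ is uniform on $\mathcal B$, then with probability at least $1-\varepsilon$:*

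1. *$(X_n)$ has a limit point with distinct centers and nonzero gradient, and $D_n(\delta_0)\ge\omega_nn^\alpha$ for infinitely many $n$;*
2. *$\min_rn_r\ge\omega_nn$ for all large $n$;*
3. *the set $\{n:\|\nabla g(\bar X_n)\|\ge\delta_0\}$ has positive upper density.*

If the initial centers are four independent draws from $f$, their joint density is bounded below on $\mathcal B$. The three conclusions then hold with positive probability.

### 3.2 Comments on the hypotheses

By the second conclusion, the ratio of the steps is eventually at most $\omega_n^{-\alpha}$. Hence (H2d) cannot be replaced by any deterministic bound tending to infinity, such as $\log\log n$. In particular, the failure does not require a center that stops receiving observations.

The density is built for the purpose and depends on all the parameters of the theorem. We make no claim about typical densities, smaller $k$ or $d$, or the data-driven choice of $c_\gamma$. The proof does not cover $\alpha=1$. It uses the fact that $O(n^\alpha)$ iterations can move the centers by a fixed distance while leaving the proportions $n_r/n$ almost unchanged.

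## 4 Description of the example

The centers stay close to configurations $(x,-x,y,-y)$. The first pair follows a track and stops at infinitely many stations. At station $j$, the cells of $\pm y$ have a very small mass, of order $\mu_j$. The stop is so long that the counts become proportional to the cell masses. The steps of $\pm y$ are then about $\mu_j^{-\alpha}$ times those of $\pm x$.

Between two stations, the first pair temporarily cedes a fixed mass to the second, and a weak force rotates $y$. Halfway through the rotation, $y$ captures a part of the density that is odd in one coordinate. This leaves the loss unchanged but creates a gradient of fixed size on $x$. Because $y$ is much faster, the rotation ends before $x$ can react.

These passages need not be stable. We choose the length of each stop last, so that the noise is as small as the next passage requires.

## Appendix: Proof of Theorem 1

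Until Step 4 below, we use the Euclidean norm in (1) and in $g$, with a small constant $c\le1$ in place of $c_\gamma$.

For a bounded, compactly supported, signed function $h$, put $g_h(u)=\int\min_r|z-u^r|\,h(z)\,dz$. On configurations with distinct centers, $|\nabla g_h|\le\|h\|_{L^1}$. Moreover, $\nabla g_h$ and the cell masses are locally Lipschitz, with constants controlled by $\sup|h|$ and the size of the support. Indeed, the cells change by a volume $O(|u-u'|)$ within the support, and the unit vectors change by at most $2|u-u'|/|z-u^r|$.

For two distinct centers and smooth $h$, the function $g_h$ is smooth. A partition of unity writes it as a sum of convolutions and of integrals of smooth functions over moving half-spaces.

**Definition.** A *station* is a smooth embedded arc $\gamma:[-1,3]\to(\mathbb R^7)^4$, together with a thin closed tube $\mathcal T$ of configurations with distinct centers, written $u=\gamma(\sigma)+v$ with $v\perp\gamma'(\sigma)$. We require:

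- **(S1)** $g$ is $C^3$ near $\mathcal T$. On each disc $\sigma=\text{const}$, it has a positive definite Hessian and is minimal at $v=0$.
- **(S2)** $g\circ\gamma$ equals a constant $g_{\mathcal T}$ on $[0,2]$ and has a negative derivative elsewhere.
- **(S3)** The masses $p_r(\gamma(\sigma))=\pi_r>0$ do not depend on $\sigma$, and $p_r\ge\pi_r/2$ on $\mathcal T$. Each $\gamma'(\sigma)$ is an eigenvector of the block diagonal matrix $\Pi=\operatorname{diag}(\pi_r^{-\alpha})$.

Theorem 1 will follow from the next criterion.

**Theorem 2.** *Let $f$ be a compactly supported $C^m$ density with stations $(\gamma_j,\mathcal T_j,\Pi_j)$, $j\ge1$. Assume the following.*

- **(A1)** *There is an open ball $\Omega$ on whose closure the centers are distinct and $\nabla g\ne0$. For each $j$, the orbit of $\dot u=-\Pi_j\nabla g(u)$ from $\gamma_j(3)$ keeps distinct centers, meets $\Omega$ and converges to $\gamma_{j+1}(0)$.*
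- **(A2)** *There are smooth functions $h_j$ of integral zero, supported in a fixed compact subset of $\{f>0\}$, which change no cell mass near any station. The function $g_{h_j}$ is smooth near $\mathcal T_j$, satisfies $(g_{h_j}\circ\gamma_j)'<0$ on $[0,2]$, and vanishes near the stations and orbits of index greater than $j$.*
- **(A3)** *$\gamma_1(0)\in\{f>0\}^4$.*
- **(A4)** *The tubes shrink to a point $(x^e,-x^e,y^e,-y^e)$ along even $j$ and to $(x^o,-x^o,y^o,-y^o)$ along odd $j$, and $p_1,p_2\to1/2$ on them. The centers are distinct and $\nabla g\ne0$ at every $(x,-x,y,-y')$ with $x$ in the closed middle third of $[x^e,x^o]$ and $y,y'\in[y^e,y^o]$.*

*Then Theorem 1 holds for a dilation of $f+\sum_j\eta_jh_j$, for suitable $\eta_j>0$.*

### Proof of Theorem 2

All the densities in this proof are uniformly bounded and have the same support.

**Step 1: control of the noise.**

For a stopping time $T$,
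$$\sum_{n\ge T}|X_{n+1}-X_n|^2\le V_T:=\sum_r\sum_{i\ge n_r(T)}c^2(1+c_\alpha i)^{-2\alpha}.$$
Consider a martingale started at $T$ and obtained by centering increments of size $O(|X_{n+1}-X_n|)$. By Doob's inequality, it is uniformly small in conditional probability when $V_T$ is small.

Step 1 of the proof in CCM gives $g(u')\le g(u)+\langle\nabla g(u),u'-u\rangle+L|u'-u|^2$. Hence
$$g(X_n)+\sum_{T\le i<n}\sum_ra_i^r|\nabla_rg(X_i)|^2\le g(X_T)+o(1),\tag{3}$$
uniformly in $n\ge T$, in conditional probability as $V_T\to0$.

**Step 2: staying at a station.**

*Fix a station and $\epsilon,\vartheta_0>0$. There are $\rho,\vartheta>0$, independent of $c$, with the following property. Suppose that*
$$|X_T-\gamma(0)|\le\rho,\qquad V_T\le\rho,\qquad\min_rn_r(T)\ge\vartheta_0T.$$
*Then, with conditional probability at least $1-\epsilon$, we have $X_n\in\mathcal T\cap\{\sigma\le1\}$ and $\min_rn_r\ge\vartheta n$ for all $n\ge T$, and moreover $g(X_n)\to g_{\mathcal T}$ and $n_r/n\to\pi_r$.*

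Stop the process when it leaves $\mathcal T\cap\{\sigma\le1\}$. Since $p_r\ge\pi_r/2$ there, Azuma's inequality gives a constant $b$ such that, with probability at least $1-\epsilon/2$,
$$n_r(n)-n_r(T)\ge\pi_r(n-T)/4-b$$
for all $r$ and all $n$ up to the exit. As $n_r(T)\ge\max(1,\vartheta_0T)$, this implies $n_r\ge\vartheta n$ for a fixed $\vartheta>0$. Stop also if this last inequality fails. Before stopping, all steps are comparable to $a_n=cn^{-\alpha}$.

Below, $o(1)$ refers to $\rho\to0$, in probability. On the region considered, $g\ge g_{\mathcal T}+|v|^2/C$. By (3), both $\sup_n|v(X_n)|$ and $\sum a_n|\nabla g(X_n)|^2$ are $o(1)$, and there is no exit through the side or through $\sigma=-1$.

It remains to control $\sigma$. Let $T'=\max(T,\lceil c^{-1/(1-\alpha)}\rceil)$. Since $\sum_{T\le n<T'}a_n\le C$, Cauchy–Schwarz and Step 1 show that the process moves by $o(1)$ before $T'$.

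After $T'$ we project onto the arc of minima. This device is used by Katzenberger (1991) and by Fehrman, Gess and Jentzen (2020). Here the projection must depend on time. The matrices $B_n=\operatorname{diag}(a_n^r)/a_n$ stay in a compact set of positive matrices, and $|B_{n+1}-B_n|\le C/n$.

Let $\sigma_B(u)$ be the parameter of the point of $\gamma$ nearest to $u$ for the scalar product $\langle\cdot,B^{-1}\cdot\rangle$. Put $\ell_B=\chi(\sigma_B)$, where $\chi$ is smooth, equal to $0$ below $1/4$ and to $1$ above $3/4$. On $\gamma$, the vector $\nabla\sigma_B$ is parallel to $B^{-1}\gamma'$. Also $\langle\gamma'(\sigma),\nabla g(u)\rangle=O(|v|^2)$ for $0\le\sigma\le2$, because this part of $\gamma$ consists of critical points. Since $|v|\le C|\nabla g|$, we get
$$\langle\nabla\ell_B,B\nabla g\rangle=O(|\nabla g|^2),\qquad\partial_B\ell_B=O(|\nabla g|).$$
The increment of $\ell_{B_n}(X_n)$ is therefore a martingale increment as in Step 1, plus
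$$O\big(a_n|\nabla g|^2+|X_{n+1}-X_n|^2+(|\nabla g|+|X_{n+1}-X_n|)/n\big).$$
These errors sum to $o(1)$ by Cauchy–Schwarz, because $\sum_{n\ge T'}n^{-2}a_n^{-1}\le C$. Thus $\sigma$ stays below $1$ with probability tending to one.

When the process is never stopped, $g(X_n)$ converges, as the martingale behind (3) converges. Since $\sum a_n=\infty$, a subsequence tends to a critical point, which lies on $\gamma([0,1])$. Hence $g(X_n)\to g_{\mathcal T}$, $v(X_n)\to0$ and $p_r(X_n)\to\pi_r$. The martingale law of large numbers gives $n_r/n\to\pi_r$.

**Step 3: leaving a station.**

*Fix $c$, $j$ and $\epsilon,\rho>0$, and use the notation of station $j$. There are $\delta,\tau>0$ such that the following holds for all small $\eta>0$ and all large $N$, the two thresholds being independent of each other. Run the algorithm with density $f+\eta h_j$ from a state such that*
$$X_N\in\mathcal T\cap\{\sigma\le1\},\qquad g(X_N)\le g_{\mathcal T}+\delta,\qquad\max_r|n_r/N-\pi_r|\le\delta.\tag{4}$$
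*With probability at least $1-\epsilon$, there are finite stopping times $N\le S<T$ such that:*

- *$X_n\in\mathcal T$ on $[N,S]$, and $n_r\ge\pi_rn/2$ on $[N,T]$;*
- *$T-S\le\rho\min_rn_r(S)$, $\;V_T\le\rho$ and $|X_T-\gamma_{j+1}(0)|\le\rho$;*
- *at least $\tau T^\alpha$ iterates between $S$ and $T$ lie in $\Omega$.*

We first study the flow $\dot u=-\Pi\nabla g$. By (S3), $\langle v,\Pi^{-1}\gamma'\rangle=0$. So, inside $\mathcal T$, (S1) gives
$$\frac{d}{dt}\langle v,\Pi^{-1}v\rangle=-2\langle v,\nabla g\rangle\le0.$$
The compact sets $C_\zeta=\mathcal T\cap\{\sigma=2+\zeta,\ g\le g_{\mathcal T}\}$ shrink to $\gamma(2)$ as $\zeta\downarrow0$. An orbit from $C_\zeta$ cannot return to $\sigma=2$, and the tube has no critical point with $\sigma>2$. The orbit therefore leaves through $\sigma=3$, at a point that tends to $\gamma(3)$ as $\zeta\downarrow0$.

By (A1), we can fix $\zeta$ so that every such orbit visits $\Omega$ and then comes within $\rho/2$ of $\gamma_{j+1}(0)$. By compactness, this takes a bounded time, and the time spent in some compact subset of $\Omega$ is bounded below. We also take $\zeta$ so small that $g>g_{\mathcal T}$ on the side of $\mathcal T\cap\{\sigma\le2+\zeta\}$.

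Next, $\tilde g=g+\eta g_{h_j}$ has no critical point in $\mathcal T$ for small $\eta>0$. At such a point, (S1) would give $v=O(\eta)$. The derivative in $\sigma$, taken in a smooth normal frame, would then be
$$(g\circ\gamma)'+\eta(g_{h_j}\circ\gamma)'+O(\eta^2)<0.$$

Let $S$ be the exit time from $\mathcal T\cap\{\sigma<2+\zeta\}$. The following statements hold with probability tending to one as $\delta,\eta\to0$ and $N\to\infty$. By (3) for $\tilde g$, the time $S$ is finite and $X_S$ is within $o(1)$ of $C_\zeta$. The same inequality gives $\sum_{N\le i<n}|\nabla\tilde g(X_i)|^2\le Cn^\alpha$ for $n\le S$. Moreover,
$$|p_r-\pi_r|\le C|v|\le C'(|\nabla\tilde g|+\eta).$$
As $\alpha<1$, Cauchy–Schwarz and Azuma's inequality give $n_r/n=\pi_r+o(1)$ uniformly on $[N,S]$.

During the next $O(S^\alpha)$ iterations, the counts change by $o(S)$. Hence $a_n^r=(1+o(1))\pi_r^{-\alpha}\Delta$, where $\Delta=c(c_\alpha S)^{-\alpha}$. The algorithm is then an Euler scheme of mesh $\Delta$ for the flow, with drift error $o(1)$ and, by Step 1, cumulative noise $o(1)$. By Gronwall's lemma it follows an orbit from $C_\zeta$ within $o(1)$ for the required bounded time. All the assertions follow.

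**Step 4: choice of the waiting times.**

Put $\epsilon_j=2^{-j}\varepsilon/10$ and $f_j=f+\sum_{i<j}\eta_ih_i$. By (A2), $f_j$ and $f$ have the same stations and orbits of index at least $j$.

Apply Step 2 to station $j$ with $\epsilon=\epsilon_j$. Take $\vartheta_0=1$ if $j=1$, and $\vartheta_0=\min_r\pi_{j-1,r}/2$ otherwise. This gives constants $\rho_j\le2^{-j}$ and $\vartheta_j\le\vartheta_0$. Choose $c$ so that $V_1\le\rho_1$. By (A3), choose a ball $\mathcal B\subset\{f>0\}^4$ about $\gamma_1(0)$, of radius at most $\rho_1$.

We define deterministic times $N_j$ and the numbers $\eta_j$ in turn. Once $f_j$ is known, Step 3 for $f_j$, with $\epsilon_j$ and $\rho_{j+1}$, provides $\delta_j$ and $\tau_j$. Let $\mathcal E_j$ be the event that (4) holds for station $i$ at time $N_i$ for every $i\le j$, and that for every $i<j$:

- the conclusions of Step 3 hold for some times $N_i\le S_i<T_i\le2^{-i}N_{i+1}$;
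- $X_n\in\mathcal T_{i+1}$ and $\min_rn_r\ge\vartheta_{i+1}n$ on $[T_i,N_{i+1}]$.

These events decrease, and $\mathcal E_j$ depends only on the first $N_j$ iterates. We always take $N_j$ large enough for Step 3, and such that $\omega_n\le\min(\tau_j,\vartheta_{j+1})$ for $n\ge N_j$.

By Step 2, $\mathbb P_{f_1}(\mathcal E_1)\ge1-2\epsilon_1$ for large $N_1$. Given $N_j$, take $\eta_j$ small enough for Step 3 and such that $N_j\|\eta_jh_j\|_{L^1}\le\epsilon_j$. Replacing $f_j$ by $f_{j+1}$ then changes the probability of $\mathcal E_j$ by at most $\epsilon_j$. Step 3, followed by Step 2 at station $j+1$, gives for large $N_{j+1}$
$$\mathbb P_{f_{j+1}}(\mathcal E_{j+1})\ge\mathbb P_{f_j}(\mathcal E_j)-4\epsilon_j.$$

We also take the $\eta_j$ so small that $f_j\ge f/2$, that $f_j$ converges in $C^m$ to a density $f_\infty$, and that the gradients in (A1) and (A4) stay bounded away from zero. Since $N_j\|f_\infty-f_j\|_{L^1}\le\sum_{i\ge j}\epsilon_i$, we obtain
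$$\mathbb P_{f_\infty}\Big(\bigcap_j\mathcal E_j\Big)\ge1-\varepsilon.$$
The first two conclusions of Theorem 1 hold on this event.

Finally, multiply the data and the centers by $\sqrt7c_\gamma/c$. The recursion becomes (1), and the gradients change only by a constant factor. The constant in (H1) becomes $O(c/c_\gamma)$, so (H2b) holds if $c$ was chosen small enough.

**Step 5: the averaged estimator.**

We work on $\bigcap_j\mathcal E_j$. Up to time $n$, the number of iterates outside the tubes is at most $N_1+\sum_{i:S_i\le n}2^{-i}n_r(S_i)=o(n_r(n))$, for every $r$. The iterates are bounded (CCM, Step 2). By (A4), $\bar X_n^3$ and $-\bar X_n^4$ therefore approach the segment $[y^e,y^o]$.

Let $w_n$ be the proportion of the first $n$ indices that lie in the intervals $[T_{j-1},S_j]$ with $j$ even. By (A4) and the martingale law of large numbers,
$$\bar X_n^1=w_nx^e+(1-w_n)x^o+o(1),\qquad\bar X_n^2=-\bar X_n^1+o(1).$$
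Since $T_i\le2^{-i}N_{i+1}$, the sequence $w_n$ has both $0$ and $1$ as limit points. It thus crosses $1/2$ infinitely often. After a crossing at a large time $n$, it stays in $[1/3,2/3]$ until time $1.4n$. The third conclusion follows from (A4). ∎

### Construction of a density satisfying (A1)–(A4)

This part is deterministic and its notation is local. We normalize $f$ only at the end, which merely rescales time in (A1).

Write $\mathbb R^7=V\oplus A$, where $V=\operatorname{span}(e_1,\dots,e_5)$ and $A=\operatorname{span}(e_6,e_7)$. Let $V_0=\operatorname{span}(e_1,e_2,e_3)$. Every component of $f$ will be invariant under the four maps $(z_V,z_A)\mapsto(\pm z_V,\pm z_A)$. Consider the subspace $\Sigma$ of configurations
$$[x,y]=(x,-x,y,-y),\qquad x\in V,\ y\in A.$$
Write $G(x,y)=g([x,y])$, and let $(s,\theta)$ be the polar coordinates of $y$. When $\pi_1=\pi_2$ and $\pi_3=\pi_4$, symmetry makes $\Sigma$ invariant under the flow. After a linear change of time, the flow on $\Sigma$ is
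$$\dot x=-\nabla_xG,\qquad\dot y=-R\,\nabla_yG,\qquad R=(\pi_1/\pi_3)^\alpha.\tag{5}$$

Put $d_x(z)=\min_\pm|z\pm x|$. A component $h$ contributes $C_h(x)-J_h(x,y)$ to $G$, where
$$C_h=\int d_x\,h,\qquad J_h=\int(d_x-d_y)_+\,h.$$
We say that $z$ is *captured* if $d_y(z)<d_x(z)$.

**Step 1: prescribing the loss of the first pair.**

For a radial density $f_0$, let $\kappa e_1$ be the median of its restriction to $\{z_1>0\}$. Then $(\kappa e_1,-\kappa e_1)$ is critical for the two-center loss. By symmetry, the Hessian is scalar on each of the four subspaces of directions
$$(e_1,-e_1),\qquad(\tau,\tau),\qquad(\tau,-\tau),\qquad(e_1,e_1),\qquad\text{where }\tau\perp e_1.$$
It is positive on the first two, because these motions keep the bisector fixed. It vanishes on the third by rotation invariance. Along the fourth, the second derivative is
$$2\int_{z_1>0}\frac{z_1-\kappa}{|z-\kappa e_1|}\,(-\partial_1f_0)\,dz.$$
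For the standard Gaussian, the median equation turns this into $2\int_{z_1>0}(z_1-\kappa)^2|z-\kappa e_1|^{-1}f_0>0$. Positivity survives a smooth radial truncation far enough out. After scaling, we may assume that $f_0$ is supported in $|z|\le1/4$ and positive on $|z|\le2\kappa$, with $\kappa<1/100$. None of its mass is captured when $|x|\le2\kappa$ and $s\ge0.9$.

Let $\mathbb S$ be the sphere of radius $\kappa$ in $V_0$. Put $b_0=\kappa/\sqrt3$ and $x^0=b_0(e_1+e_2+e_3)$. Let $B_0\subset\mathbb R^7$ be the ball of radius $\kappa/2$ about $x^0$.

In $\mathbb R^7$, $\Delta^4|z|=c_7\delta_0$ with $c_7\ne0$, where $\Delta$ is the Laplacian and $\delta_0$ here denotes the Dirac mass. For $\psi\in C_c^{m+8}(B_0)$, even in $z_A$, set
$$h_\psi(z)=c_7^{-1}\big(\Delta^4\psi(z)+\Delta^4\psi(-z)\big).$$
If $B_0$ and $-B_0$ lie in the first and second cells, then $h_\psi$ changes no cell mass, and
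$$g_{h_\psi}(u)=\psi(u^1)+\psi(-u^2).\tag{6}$$
We can thus add to $G$ any function of $x$ that is small in $C^{m+8}$, on a small ball $\mathcal U\subset V$ about $x^0$.

First use (6) with $\psi$ equal, near $x^0$, to a small positive multiple of $\operatorname{dist}(\cdot,V_0)^2$. Call the resulting function $G_0(x)$. Its critical points in $\mathcal U$ are the points of $\mathbb S$. At $(x,-x)$, for $x\in\mathbb S\cap\mathcal U$, the two-center Hessian is now nonnegative, with kernel $\{(\tau,-\tau):\tau\in T_x\mathbb S\}$.

We adopt two conventions for the rest of the construction.

- Each component $h$ introduced in Steps 2, 3, 5 and 6 is accompanied by the function $-C_h$, added through (6). Its net contribution to $G$ is $-J_h$. The function $C_h$ is smooth, because $h$ is either smooth or supported away from $\pm x$ and their bisector.
- All additions are summably small. They keep $f$ in $C^m$, nonnegative, and positive on $\pm\overline{B_0}$. At the stations, they keep the Hessian in $(u^1,u^2)$ positive definite on the orthogonal complement of $\{(x,-x):x\in V\}$.

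**Step 2: a reservoir of mass for the second pair.**

Let $H=(1/2+\kappa^2)/b_0$. Add a small multiple of $\sum_\pm(1-|z\mp He_3|^2)_+^{m+4}$. Its contribution $-J$ depends only on $(x,s)$. With $\ell=|y-x|=(s^2+|x|^2)^{1/2}$, $\nu=(y-x)/\ell$ and $z=He_3+\zeta$,
$$|z-x|^2-|z-y|^2=2\ell(\langle\zeta,\nu\rangle-t),\qquad t=\frac\ell2+\frac{Hx_3-|x|^2}{\ell}.$$
Write $\zeta=a\nu+\sqrt{1-a^2}\,\zeta'$, with $\zeta'$ in the unit ball of $\nu^\perp$. Near $t=1$, this gives
$$J=\int_{\min(t,1)}^1(a-t)(1-a^2)^{m+7}\,W(a,x,s)\,da.$$
Here $W$ is positive and analytic near $a=1$, since the integral over $\zeta'$ is even in $\sqrt{1-a^2}$. The substitution $a=1-(1-t)a'$ yields
$$J=Q_+^M,\qquad M=m+9,\qquad Q=(1-t)\times(\text{a positive analytic function}).$$

Let $s_0=\sqrt{1-\kappa^2}$. On $\mathbb S\cap\{x_3=b_0\}$ we have $1-t=-(\ell-1)^2/(2\ell)$. So $Q(x,\cdot)$ has there a nondegenerate maximum, equal to zero, at $s_0$.

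Shrink $\mathcal U$ and choose a small interval $I$ about $s_0$, so that $\partial_s^2Q<0$ on $\mathcal U\times I$ and the maximum $q(x)$ is attained at an interior point $Y(x)$. Both $q$ and $Y$ are smooth. On $\mathbb S$, the function $q$ has the sign of $b_0-x_3$ and vanishes to first order at $x_3=b_0$. Put $\beta=1/10$. We may also assume that the caps captured by $y$ lie in $\{|\arg z_A-\theta|<\beta/8\}$.

Add the $C^{m+8}$ function $q_+^M$ through (6). The net contribution of the reservoir is then $E=q_+^M-Q_+^M$. Since $Q\le q$ and $\nabla_xQ(x,Y(x))=\nabla q(x)$,
$$|\nabla_xE|\le C\min\big(q_+^{M-1},|s-Y(x)|\big).\tag{7}$$
The force $-\partial_sE=MQ_+^{M-1}\partial_sQ$ points towards $Y(x)$, and it vanishes when $q\le0$.

**Step 3: a gradient that does not change the loss.**

Choose $x^*\in\mathbb S$ close to $x^0$, with $x_1^*=b_0$ and $x_3^*=b^*<b_0$. Let $y^*=Y(x^*)e_6$. Take a small smooth bump $\phi\ge0$, supported in $\{z_4>0\}$ and inside the open cap captured by $y^*$ in the ball about $He_3$. Subtract its reflection in $z_4$ and symmetrize under the four sign changes. Add the result, which is dominated by the reservoir. Call its contribution $-P$.

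The function $P$ is odd in $x_4$, and
$$\partial_{x_4}P(x^*,y^*)=-8\int\frac{z_4\,\phi(z)}{|z-x^*|}\,dz\ne0.$$
It vanishes unless $\theta\in\Theta:=[-\beta/4,\beta/4]$ modulo $\pi$ and $q(x)$ exceeds a fixed positive constant. By oddness and Lipschitz continuity,
$$|\nabla_xP|\le C\,\mathbf 1_\Theta(\theta),\qquad|\nabla_yP|\le C|x_4|\,\mathbf 1_\Theta(\theta).\tag{8}$$

Every other term of $G$ will be even in $x_4$. The Lipschitz bound on $\nabla g$ is uniform over the later choices. We can therefore fix now a ball $\Omega$ about $[x^*,y^*]$ on whose closure the final gradient does not vanish.

**Step 4: the track.**

Choose distinct numbers $b^e,b^o$ slightly above $b_0$. Take a smooth curve $\xi:[3,\infty)\to\mathbb S\cap\mathcal U$ with the following properties.

- $\xi_1'>0$, $\;\xi_1>0.99\,b_0$, and $\xi_1\to b_0$.
- Near $[5j-1,5j+3]$, $\xi_3$ equals $b^e$ or $b^o$ according to the parity of $j\ge1$. We call the image of this interval *arc $j$*.
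- On $(5j+3,5j+4)$, $\xi_3$ crosses $b_0$ exactly twice, transversally. It has a unique minimum $b_j$, at a point $x^{(j)}$ of the curve.
- The $b_j$ increase strictly to $b^*$, and $[x^{(j)},Y(x^{(j)})e_6]\in\Omega$.

For $x$ near the track, project onto $V_0$ and then radially onto $\mathbb S$. Let $\sigma(x)$ be the parameter of the nearest point of the track, and $w(x)$ the signed geodesic distance to it. The vectors $\nabla\sigma$, $\nabla w$ and $\nabla G_0$ are mutually orthogonal. Using a fixed cutoff, add a function which near the track equals
$$F=\sum_{j\ge0}\lambda_j\big(\varphi_j(\sigma)+\chi_j(\sigma)w^2\big).$$
The smooth function $\varphi_j$ equals $1$ up to $5j+2$, equals $0$ from $5j+5$ on, and has a negative derivative in between. The function $\chi_j\ge0$ equals $1$ near $[5j-1,5j+3]$ and is supported in $(5j-2,5j+4)$, with $\chi_0=0$. Each term has compact support in $\{x_1<b_0\}$. The $\lambda_j>0$ are chosen in Step 8.

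**Step 5: anchors for the second pair.**

Let $y_j$ have radius $s_0$ and angle $\theta_j$, where $\theta_1=-\pi/2$ and $\theta_j=(-1)^j\beta$ for $j\ge2$. Put $v_1=0$, and $v_j=1/(2\xi_1(5j+7/2))$ for $j\ge2$. *Anchor $j$* consists of identical smooth radial bumps at the points $\pm v_je_1\pm y_j$, with total mass $\mu_j$. For $x\in\mathbb S$ and $z=v_je_1+y_j$,
$$|z-x|^2-|z-y|^2=1-2v_jx_1-|y-y_j|^2.$$
For $j\ge2$, the quantity $1-2v_jx_1$ lies in $(0,0.01)$ on the track before $\sigma=5j+7/2$, and it is negative afterwards. Fix small decreasing radii for the bumps. Then the following holds.

- Let $x$ be near arc $i$, and let $y$ lie in a small disc $\mathcal D_i$ about $y_i$. The anchors $j\ge i$ with $y_j=y_i$ are wholly captured, and no part of the others is. The margins are uniform in $j$.
- Near the track for $\sigma\ge5j+4$, no $y\in A$ captures any part of anchor $j\ge2$. The same holds for anchor $1$ if $|\theta|\le2\beta$ and $s\ge0.9$.

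For $h$ equal to anchor $j$, also add $\tilde\chi_j(x_1)C_h(x)$. The cutoff $\tilde\chi_j$ equals $1$ near the arcs where this anchor is captured. It equals $0$ near the other arcs and for $x_1\ge\xi_1(5j+4)$. The net contribution $W_j=\tilde\chi_jC_h-J_h$ satisfies $|\nabla W_j|\le C_j\mu_j$. For $x$ near arc $i$ and $y\in\mathcal D_i$, it does not depend on $x$.

**Step 6: the force that rotates the second pair.**

Suppose that $\lambda_0,\dots,\lambda_j$ are fixed. Let $\hat x(t)$, $0\le t\le t_3$, be the solution of $\dot x=-\nabla(G_0+F)$ that runs along the track from $\sigma=5j+3$ to $\sigma=5j+9/2$. It crosses $q=0$ at times $t_1<t_2$ and passes through $x^{(j)}$ at time $t_*$. Put $\hat s=Y(\hat x)$ on $[t_1,t_2]$, and $\hat s=s_0$ elsewhere.

We assume $\theta_j<\theta_{j+1}$. In the other case, reverse the direction of the angles. Fix $0<\iota<\beta/10$ so that $\mathcal D_{j+1}$ has radius greater than $5\iota$.

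For small $D>0$, consider the two circles $z=\pm ve_3+z_A$, where
$$|z_A|=Y(x^{(j)}),\qquad v=\frac{\kappa^2+Y(x^{(j)})^2-D}{2b_j}.$$
On the upper circle, for $x\in\mathbb S$,
$$|z-x|^2-|z-y|^2=D-2v(x_3-b_j)-|z_A-y|^2.\tag{9}$$
Take a smooth nonnegative function that is positive on these circles and supported within a distance much smaller than $D$. Choose it even in $z_4$ and invariant under rotations of $A$. A *ring* is its product with a positive, smooth, $\pi$-periodic function $\Phi(\arg z_A)$. For a ring $h$,
$$\partial_\theta J_h=\int k_{x,s}(\theta')\,\Phi'(\theta+\theta')\,d\theta',\qquad k_{x,s}\ge0.$$

Formula (9) has the following consequences when $D$ is small. Near the path $(\hat x,\hat s)$, the kernel is supported in $|\theta'|<\iota$. It has positive integral near time $t_*$, and it vanishes outside a time interval that shrinks to $t_*$ as $D\to0$. No $y\in A$ captures any part of the ring near the later track, because $b_{j+1}>b_j$. The same holds near all the arcs, with a uniform margin.

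We use two rings. Both profiles $\Phi_1,\Phi_2$ are nondecreasing on $[\theta_j-3\iota,\theta_{j+1}+3\iota]$ and constant on $[\theta_{j+1}-\iota,\theta_{j+1}+3\iota]$.

- The profile $\Phi_1$ is constant on $[\theta_j-3\iota,\theta_j+3\iota]$, and $\Phi_1'>0$ on $[-\beta/2,\beta/2]$. Choose $d_1>0$ so that, for $|t-t_*|\le d_1$, the first kernel has positive integral and $[\hat x(t),\hat s(t)e_6]\in\Omega$.
- The profile $\Phi_2$ has $\Phi_2'>0$ on $[\theta_j-3\iota,\theta_{j+1}-2\iota]$. Its parameter $D$ is so small that its kernel vanishes for $|t-t_*|\ge d_1/2$. Choose $d_2\in(0,d_1)$ so that this kernel has positive integral for $|t-t_*|\le d_2$.

Let $U$ be the sum of the two functions $J_h$. For $(x,s)$ within a fixed small distance of $(\hat x(t),\hat s(t))$, and for $\theta\in[\theta_j-2\iota,\theta_{j+1}+2\iota]$, we have:

- **(a)** $\partial_\theta U\ge0$. Equality holds if $\theta\ge\theta_{j+1}$, and also if $t\le t_*-d_1$ and $\theta\le\theta_j+2\iota$.
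- **(b)** $\partial_\theta U\ge c_1>0$ if $|t-t_*|\le d_1$ and $\theta\in\Theta$, and also if $|t-t_*|\le d_2$ and $\theta\le\theta_{j+1}-3\iota$.
- **(c)** $U=0$ for $t$ outside a compact subinterval of $(t_1,t_2)$.

Add the two rings with a common amplitude $\epsilon>0$.

**Step 7: one passage.**

Suppose that all terms of index less than $j$ are fixed and those of larger index are absent. Near the path, the earlier rings and anchors contribute nothing, so
$$G=G_0+F+E-P-\epsilon U+W_j.$$
The masses at $[\xi(5j+3),y_j]$ give $R\asymp\mu_j^{-\alpha}$ in (5). Therefore
$$R\to\infty\quad\text{and}\quad R\mu_j\to0\qquad\text{as }\mu_j\to0.$$

*We claim that, for small $\epsilon$ and then small $\mu_j$, the solution of (5) from $(\xi(5j+3),y_j)$ meets $\Omega$, keeps $x$ arbitrarily close to $\hat x$, and has $y(t_3)\in\mathcal D_{j+1}$.*

Stop the solution if it leaves the region where (a)–(c) hold, or if the time spent by $\theta$ in $\Theta$ reaches $R^{-1/2}$. Since $G+P$ is even in $x_4$, we have $|\dot x_4|\le C|x_4|+C\mathbf 1_\Theta$. By Gronwall's lemma and (8),
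$$|x_4|+\int|\nabla_xP|\,dt\le CR^{-1/2},\qquad|\nabla_yP|\le CR^{-1/2}\mathbf 1_\Theta.\tag{10}$$

*The variables $x$ and $s$.* Fix a small $\delta>0$. Here $o(1)$ refers to $(\epsilon,\mu_j)\to0$ with $\delta$ fixed, and $C$ does not depend on $\delta$.

On $[0,t_1+\delta]$, (7) gives $|\nabla_xE|\le C\delta^2+C|x-\hat x|$. Hence $|x-\hat x|\le C\delta^2+o(1)$. The terms $P$ and $U$ vanish on this interval. Apart from a drift $O(R\mu_j)$, the radius $s$ moves only when $q(x)>0$, and then towards $Y(x)=s_0+O(\delta)$. Thus $|s-s_0|\le C\delta$.

On $[t_1+\delta,t_2-\delta]$, put $e=|s-Y(x)|$. As long as $|x-\hat x|\le\delta^{3/2}$ and $e=O(\delta)$, transversality gives $Q\ge q-Ce^2\ge\delta/C$. Strict concavity of $Q$ then gives, almost everywhere and for some $c_\delta>0$,
$$\dot e\le-Rc_\delta e+CR(\epsilon+R^{-1/2}+\mu_j)+C.$$
Consequently $e\le C\delta\exp(-Rc_\delta(t-t_1-\delta))+o(1)$. By (7), $\int|\nabla_xE|\,dt=o(1)$ on this interval. So $|x-\hat x|\le C\delta^2+o(1)$, and both provisional bounds persist.

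On $[t_2-\delta,t_3]$, the argument for the first interval applies again. Thus $(x,s)$ is as close to $(\hat x,\hat s)$ as we wish. Fix $\delta$ and $\epsilon$ accordingly.

*The angle.* Now let $\mu_j\to0$. We have
$$s^2\dot\theta=R(\epsilon\,\partial_\theta U+\partial_\theta P)+O(R\mu_j).$$
By (a), $\theta=\theta_j+o(1)$ until time $t_*-d_1$, and $\dot\theta\ge-o(1)$ outside $\Theta$. By (10), $\dot\theta\ge c_1\epsilon R/2$ in both situations of (b).

The angle therefore reaches $\theta_{j+1}-3\iota$ before time $t_*+d_2$. On the way it crosses $\Theta$ exactly once, in a time $O(1/(\epsilon R))$, which is less than $R^{-1/2}$. When $\theta=0$, the configuration lies in $\Omega$, by the choice of $d_1$. Afterwards, (a) keeps $\theta$ within $o(1)$ of $[\theta_{j+1}-3\iota,\theta_{j+1}]$. The solution is never stopped, and the claim is proved.

**Step 8: proof of (A1)–(A4).**

Fix a small $\lambda_0$. For $j=1,2,\dots$, choose $\lambda_j$, then the rings and their amplitude, then $\mu_j$, with $\mu_{j+1}\le\mu_j/2$. The conclusion of Step 7 concerns open sets and a finite time interval. It therefore survives small changes of $\nabla g$ and $R$. All three amplitudes can be arbitrarily small, so we choose them to preserve every earlier passage, also in the limit. This defines $f$.

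*Stations.* Put $\gamma_j(\sigma)=[\xi(5j+\sigma),y_j]$. Near this arc, the cells of $u^3$ and $u^4$ contain whole anchors and no other mass. So $g$ is a $C^3$ function of $(u^1,u^2)$, plus functions of $u^3$ and of $u^4$. The last two have positive definite Hessians and, by central symmetry, are minimal at $y_j$ and $-y_j$.

On $\Sigma$, the dependence on $x$ is exactly $G_0+F$. The coordinate $\sigma(x)$ is constant on the discs normal to the track. On these discs, $G_0+\lambda_jw^2$ has a nondegenerate minimum on the track. By symmetry, the gradient of $g$ is tangent to $\Sigma$ and its Hessian does not couple $\Sigma$ with $\Sigma^\perp$. The Hessian is positive on $\Sigma^\perp$ by Step 1. This proves (S1) for a thin tube.

Property (S2) follows from the choice of the $\varphi_j$. For (S3), the masses satisfy $\pi_1=\pi_2$ and $\pi_3=\pi_4\in[\mu_j/2,\mu_j]$ before normalization, and $\gamma_j'$ involves only the first pair. We let the radii of the tubes tend to zero.

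*(A1).* Step 7 brings the orbit close to $\xi(5j+9/2)$, with $y\in\mathcal D_{j+1}$. From there on,
$$\dot\sigma=-\lambda_j\varphi_j'(\sigma)|\nabla\sigma|^2,\qquad\dot w=-2\lambda_{j+1}w|\nabla w|^2,\qquad\frac{d}{dt}G_0=-|\nabla G_0|^2.$$
Also $|y-y_{j+1}|$ decreases to zero, by convexity. Hence the orbit converges to $\gamma_{j+1}(0)$. The neighborhood on which this argument works does not depend on the later amplitudes.

*(A2) and (A3).* Obtain $h_j$ from (6), using a smooth function of $\sigma$ that has a negative derivative on $[5j,5j+2]$ and vanishes beyond $5j+5/2$. Property (A3) holds because anchor $1$ is centered at $\pm y_1$.

*(A4).* The arcs shrink to the two points $x^e,x^o\in\mathbb S$ with first coordinate $b_0$ and third coordinates $b^e,b^o$. We have $y^e=y_2$ and $y^o=y_3$, and the normalized masses $\pi_1=\pi_2$ tend to $1/2$.

When $x$ is $x^e$ or $x^o$, no $y\in[y^e,y^o]$ captures any mass. By convexity of the distance, the same is true for every $x\in[x^e,x^o]$. On this segment, $q\le0$ and every term of $F$ and every cutoff $\tilde\chi_j$ vanishes locally. So the derivative of $g$ at $(x,-x,y,-y')$ in the direction $(x,-x,0,0)$ is $\langle\nabla G_0(x),x\rangle$. This is nonzero in the interior of the segment, where $|x|<\kappa$.

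Theorem 2 now applies, and Theorem 1 follows. ∎
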